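# The Sample Complexity of Estimating Structurally Similar Gaussian Graphical Models with $k$ Edges

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how many samples are needed to recover structurally similar Gaussian graphical models in the edge-bounded class. Each model has at most $k$ edges, and each edge has partial correlation at least $\rho$ in magnitude. No bound on degrees or eigenvalues is assumed. For one model or a pair on $p\ge k$ nodes, the sample complexity is $k^{1/2}+\rho^{-2}+k^{1/4}\rho^{-3/2}$. The last term is absent from the known necessary conditions, and the total can be the square root of the known sufficient condition. It can also be polynomially smaller than the maximum degree. When $K$ models share their entire graph, the three terms are divided by $1$, $K^{1/2}$, and $K^{1/4}$, respectively, for $\rho\ge k^{-1/2}$. When even one node is not shared, joint recovery gains at most logarithmic factors. The sufficient conditions rest on a general result: in every $m$-dimensional linear space of precision matrices, any entry can be estimated to constant normalized accuracy from $O(\sqrt m\log m)$ samples, regardless of conditioning.**

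***Index Terms*—Structure learning, Gaussian graphical models, edge-bounded graphs, hubs, conditional inference.**

## I. Introduction

A Gaussian graphical model represents conditional dependence by the nonzero entries of a precision matrix. The cost of learning these entries from samples is usually expressed through the maximum degree of the graph, because most methods regress each variable on its neighbors.

**Edge-bounded networks.** Many networks have few edges but contain hubs. A bound $k$ on the number of edges describes them better than a bound on the degree. It also raises a question that regression cannot answer: can the graph be recovered from fewer samples than a hub has neighbors?

**Structural similarity.** Several models observed on the same nodes often share part of their graphs while having unrelated weights. Sihag and Tajer [1] asked how many samples the joint recovery of such models requires, and how much is saved over separate recovery. For the edge-bounded Gaussian class, they gave necessary conditions of orders $\rho^{-2}$ and $\sqrt k$, up to logarithms. Their sufficient conditions cover graphs that consist of one edge or one clique.

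In this paper, we answer both questions for the entire class, for any number of models and any similarity level, up to logarithmic factors.

### A. Related Literature

The information-theoretic study of edge-bounded classes goes back to [2] for Ising models. The Gaussian necessary conditions in [1] build on those of [3]. Misra, Vuffray, and Lokhov [4] showed that $O(d\rho^{-2}\log p)$ samples recover any Gaussian model of maximum degree $d$, with no eigenvalue assumption. To our knowledge, this is the best earlier guarantee that covers the whole edge-bounded class. Efficient methods for special families appear in [5], and a penalized likelihood method for graphs with hubs appears in [6].

Optimal entrywise estimation is studied in [7], for a bounded spectrum and a sample size of order at least $d\log p$. Multiple models with a common graph are studied in [8], [9]. These works also assume a bounded spectrum and more samples per model than the degree. For a known graph or linear space of precision matrices, [10], [11] study how many samples make the maximum likelihood and score matching estimators exist. They do not bound the error at those sample sizes. Finally, the explained variance in a regression on $D$ covariates with known covariance can be estimated at rate $n^{-1/2}+\sqrt D/n$, and the problem is much harder when the covariance is unknown [12], [13]. Our third term has the same origin.

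### B. Contributions

We prove necessary conditions (Theorem 1) and sufficient conditions (Theorem 2) that agree up to the cube of a logarithm. The necessary conditions identify a new source of difficulty, namely an edge between two hubs with many common neighbors. The sufficient conditions require testing such an edge when neither endpoint can be regressed on its neighbors. We do so by proving that classical conditional inference [14, Ch. 4] is accurate with about the square root of the number of parameters as its sample size (Theorem 3).

Several ingredients adapt known ideas. These are the integration by parts of Malliavin calculus [15], a determinant maximization in the spirit of Lewis [16], the perceptron argument [17], and estimation by pairwise tests [18]. The necessary conditions use the standard method of two priors [19, Ch. 2].

### C. Connection to the Results on Single-graph Estimation

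The results appear to be new already for one graph. At $\rho=k^{-1/4}$, the earlier necessary and sufficient conditions are of orders $k^{1/2}$ and $k^{5/4}$. We show that the correct order is $k^{5/8}$, although degrees of order $k^{3/4}$ occur in the class.

## II. Background and Problem Formulation

Throughout, $c,C>0$ are absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### A. Gauss-Markov Random Fields

Let $V=\{1,\dots,p\}$. A model is a distribution $\mathcal N(0,\Sigma)$ on $\mathbb R^p$ with precision matrix $\Theta=\Sigma^{-1}\succ0$. Its graph joins $u\ne v$ when $\Theta_{uv}\neq0$.

**Definition 1** (Admissible model). *A model is admissible if its graph has at most $k$ edges and every edge satisfies $|\Theta_{uv}|\ge\rho\sqrt{\Theta_{uu}\Theta_{vv}}$.*

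We assume $p\ge4$, $1\le k\le\binom p2$, and $0<\rho\le1/2$. We define
$$\Delta\triangleq\min\{p,\ k,\ \sqrt k/\rho\},\qquad\text{so that }\ \Delta\ge\sqrt k. \tag{1}$$

**Lemma 1.** *Every degree in an admissible model is at most $\sqrt3\,\Delta$.*

*Proof.* Rescale $\Theta$ to have unit diagonal. Let $u$ have degree $D\le\min\{k,p\}$. Let $s_i$ be the sign of $\Theta_{iu}$ for neighbors $i$ of $u$, and zero otherwise. By Cauchy–Schwarz, $(\rho D)^2\le(s^\top\Theta e_u)^2\le s^\top\Theta s\le D+2k\le3k$. □

### B. Graph Similarity Models and Classes

**Definition 2** ($q$-similar models). *Fix a known set $V_{\rm s}\subseteq V$ of size $q$. The class $\mathcal G_q^k(\rho,K)$ consists of all tuples $(\Theta_1,\dots,\Theta_K)$ of admissible models whose graphs induce the same subgraph on $V_{\rm s}$.*

Weights and signs may differ arbitrarily across the models. The case $K=2$ is the class $\mathcal G_q^k(\rho)$ of [1].

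### C. Structure Estimation Criterion

A decoder knows the class and observes $n$ independent samples from each model, independently across models.

**Definition 3** (Sample complexity). *For $0<\varepsilon\le1/4$, let $n^*$ be the least $n$ for which some decoder outputs all $K$ graphs with probability at least $1-\varepsilon$, for every tuple in $\mathcal G_q^k(\rho,K)$.*

## III. Main Results

We define
$$N(K)\triangleq\sqrt k+\frac1{\rho^2K^{1/2}}+\frac{\sqrt\Delta}{\rho K^{1/4}},\qquad K_q\triangleq\begin{cases}K,&q=p,\\1,&q<p,\end{cases}\qquad L\triangleq\log\frac{pK}{\varepsilon}. \tag{2}$$

### A. Necessary Conditions

**Theorem 1** (Necessary condition). *For the class $\mathcal G_q^k(\rho,K)$, we have $n^*\ge c\,N(K_q)$.*

*Proof.* See Section IV. □

The third term of $N$ is necessary even if the decoder is told the status of every pair of nodes except one.

### B. Sufficient Conditions

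**Theorem 2** (Sufficient condition). *For the class $\mathcal G_q^k(\rho,K)$, we have $n^*\le CL^3N(K_q)$.*

*Proof.* See Section V-C. □

We write $n^*\approx f$ when $cf\le n^*\le CL^3f$. Comparing the terms in (2) gives the following corollaries.

**Corollary 1** (Sample complexity versus $\rho$). *Let $K\in\{1,2\}$ and $k\le p$. For every $q$, we have $n^*\approx k^{1/2}+\rho^{-2}+k^{1/4}\rho^{-3/2}$.*

Table I lists the three resulting regimes. The orders found in [1] at $\rho=\Theta(k^{-1/2})$ and $\rho=\Theta(1)$ are correct for the whole class, up to logarithms. For $k^{-1/2}\ll\rho\ll k^{-1/6}$, neither single edges nor cliques are the hardest graphs.

**TABLE I.** Sample complexity for $K\le2$ and $k\le p$, with logarithms omitted.

| Regime | Necessary [1], [3] | Sufficient [4] | This paper (both) |
|---|---|---|---|
| $\rho\le k^{-1/2}$ | $\rho^{-2}$ | $k\rho^{-2}$ | $\rho^{-2}$ |
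| $k^{-1/2}\le\rho\le k^{-1/6}$ | $\rho^{-2}+k^{1/2}$ | $k^{1/2}\rho^{-3}$ | $k^{1/4}\rho^{-3/2}$ |
| $\rho\ge k^{-1/6}$ | $k^{1/2}$ | $k^{1/2}\rho^{-3}$ | $k^{1/2}$ |

**Corollary 2** (Sample complexity versus $q$ and $K$).

1) *If $q<p$, then $n^*\approx N(1)$ for every $K$.*
2) *If $q=p$, $4\le k\le p$, and $\rho=k^{-1/2}$, then $n^*\approx\sqrt k+k/K^{1/4}$.*

Thus, in the second case, $K$ models with identical graphs save a factor of only $K^{1/4}$, and the saving stops at $K=k^2$.

### C. Estimation in Linear Concentration Models

The key step toward Theorem 2 does not involve graphs. Let $\mathcal M$ be an $m$-dimensional linear space of symmetric $p\times p$ matrices that contains a positive definite matrix. For $y,z\in\mathbb R^p$, we define
$$D\triangleq\dim\{Mz:M\in\mathcal M\}\le m,\qquad s_n\triangleq\frac1{\sqrt n}+\frac{\sqrt{D\log(100m)}}{n}. \tag{3}$$

**Theorem 3** (Entrywise estimation). *Let $n\ge72\sqrt m\log(100m)$. There is an estimator $\hat\theta$, based on $n$ samples from $\mathcal N(0,\Theta^{-1})$, such that for every positive definite $\Theta\in\mathcal M$, with probability at least $9/10$,*
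$$|\hat\theta-y^\top\Theta z|\le Cs_n\sqrt{(y^\top\Theta y)(z^\top\Theta z)} .$$

*Proof.* See Section V-A. □

For a graph $G$, let $\mathcal M_G$ be the space of symmetric matrices supported on the diagonal and the edges of $G$. With $\mathcal M=\mathcal M_G$, $y=e_u$, and $z=e_v$, the theorem estimates $\Theta_{uv}$, and $D$ is the degree of $v$ plus one.

## IV. Proofs of Necessary Conditions

Fix a node $u$, chosen outside $V_{\rm s}$ if $q<p$, and another node $v$. An *ensemble* is a pair of priors $\pi_0,\pi_1$ on admissible models. All models under $\pi_i$ have the same graph $G_i$, and $G_0\neq G_1$ differ only in pairs that contain $u$. Let $\mathbb Q_i$ be the law of $n$ samples from one model drawn from $\pi_i$. Variables that are not mentioned below are independent standard normals.

**Lemma 2.** *If $\mathrm{TV}(\mathbb Q_0^{\otimes K_q},\mathbb Q_1^{\otimes K_q})<1/2$, then $n^*>n$. In particular, this holds if $K_qD_{\rm KL}(\mathbb Q_1\|\mathbb Q_0)<1/2$.*

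*Proof.* If $q=p$, draw all the models independently from $\pi_i$. If $q<p$, draw the first model from $\pi_i$ and fix the others to be a model with graph $G_0$. In both cases the tuple lies in the class. A decoder yields a test of $i$, and the average error of any test is at least $(1-\mathrm{TV})/2>1/4$. The last claim is Pinsker's inequality. □

Since $n^*\ge1$, the following three ensembles prove Theorem 1.

### A. Ensemble 1: A Clique with Diffuse Weights

Suppose $n+2\le\sqrt{2k}$, and take $S\subseteq V\setminus\{u,v\}$ of size $n$. Under $\pi_i$, let
$$X_v=\sum_{j\in S}b_jX_j+iX_u+\xi,$$
where $b$ is uniform on $[A,2A]^n$ with $A\ge1$, and $\xi$ is standard normal. The graph $G_0$ is the clique on $S\cup\{v\}$, and $G_1$ is the clique on $S\cup\{u,v\}$. Each has at most $k$ edges, all with partial correlation at least $1/2$ in magnitude.

The $n\times n$ data matrix $\mathbf X_S$ is almost surely invertible. Given all the data other than that of $X_v$, and given the noise, changing $i$ amounts to shifting $b$ by $\mathbf X_S^{-1}\mathbf X_u$. By dominated convergence, $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$ as $A\to\infty$. Hence $n^*\ge c\sqrt k$ for every $K$.

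### B. Ensemble 2: A Single Edge

Under $\pi_0$, let $\Sigma=I$. Under $\pi_1$, let $\Sigma=I\pm\rho(e_ue_v^\top+e_ve_u^\top)$ with a uniform sign. For one sample, the likelihood ratios for correlations $r$ and $r'$ have inner product $(1-rr')^{-1}$ under $\pi_0$. Hence, if $n\rho^2\le1$,
$$D_{\rm KL}(\mathbb Q_1\|\mathbb Q_0)\le\chi^2(\mathbb Q_1\|\mathbb Q_0)=\frac{(1-\rho^2)^{-n}+(1+\rho^2)^{-n}}2-1\le Cn^2\rho^4 .$$
Lemma 2 gives $n^*\ge c\rho^{-2}K_q^{-1/2}$.

### C. Ensemble 3: Two Hubs

If $\rho>1/48$ or $\Delta<8$, the third term of $N$ is at most a constant times the sum of the other two. We therefore assume $\rho\le1/48$ and $\Delta\ge8$, and set
$$B=\big\lfloor\min\{(8\rho)^{-2},\Delta/8\}\big\rfloor,\quad a=\Big\lfloor\min\Big\{\sqrt{\tfrac k{7B}},\tfrac p{5B}\Big\}\Big\rfloor,\quad D=aB,\quad\eta=B^{-1/2}.$$
Then $a,B\ge1$ and $\eta\ge8\rho$. Since $\sqrt{kB}\ge c\min\{\sqrt k/\rho,\sqrt{k\Delta}\}\ge c\Delta$, we also have $D\ge c\Delta$.

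*1) Construction:* Let $h=(X_u,X_v)$ be standard normal. Let $g$ be uniform on $\{\pm\sqrt{3\rho/D}\}^D$. Define $D$ leaves by
$$Y_j=g_j\langle\varphi,h\rangle+\xi_j .$$
Under $\pi_1$, the vector $\varphi=(\varphi_u,\varphi_v)$ is uniform on $\{(1,1),(1,-1)\}$. Under $\pi_0$, it equals $(0,0)$, $(2,0)$, or $(0,2)$, with probabilities $\frac12,\frac14,\frac14$. Both priors satisfy $\mathbb E\varphi\varphi^\top=I$.

The edges between leaves and hubs may be too weak, so we strengthen them without adding information. Split the leaves into $B$ blocks of size $a$. For each block $b$ and each $w\in\{u,v\}$, add the variable
$$Y'_{b,w}=\eta X_w+\sum_{j\in b}Y_j+\xi_{b,w}.$$
All the noise terms are independent standard normals.

The precision matrix is the matrix of the quadratic form $|h|^2+\sum\xi_j^2+\sum\xi_{b,w}^2$. Its diagonal entries are at most $3$. Its off-diagonal entries vanish except for the following:

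- $3\rho\varphi_u\varphi_v$ between $u$ and $v$;
- $\eta-g_j\varphi_w\ge\eta(1-2\sqrt{3\rho})\ge4\rho$ between leaf $j$ and hub $w$;
- $2$ between leaves in the same block;
- $-\eta$ between $Y'_{b,w}$ and $w$, and $-1$ between $Y'_{b,w}$ and each leaf of $b$.

Thus, every edge has partial correlation at least $\rho$ in magnitude. The construction uses $D+2B+2\le p$ nodes and at most $B\big(\binom a2+4a+2\big)+1\le7Ba^2\le k$ edges. The graphs $G_0$ and $G_1$ differ only in the pair $\{u,v\}$.

*2) Divergence:* The variables $Y'$ are generated from $(h,Y)$ in the same way under both priors, so they do not affect the divergence. Condition on the $n\times2$ data matrix $H$ of the hubs. Let $\ell_\varphi$ be the density of the leaf data with respect to the standard Gaussian measure, averaged over $g$. Under that measure,
$$\mathbb E[\ell_\varphi\ell_\psi]=\cosh\big(3\rho\langle H\varphi,H\psi\rangle/D\big)^D .$$
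Let $x_{\varphi\psi}=9\rho^2\langle H\varphi,H\psi\rangle^2/(2D)$, which is at most $x\triangleq72\rho^2\|H\|_F^4/D$. Since $1+s^2/2\le\cosh s\le e^{s^2/2}$,
$$0\le\mathbb E[\ell_\varphi\ell_\psi]-1-x_{\varphi\psi}\le e^x-1-x .$$

Integrate both $\varphi$ and $\psi$ against $\pi_1-\pi_0$. The terms $1$ and $x_{\varphi\psi}$ vanish because the second moments of the priors agree. Hence, the two mixture densities have squared $L^2$ distance at most $4(e^x-1-x)$. The density under $\pi_0$ is at least $1/2$, because $\varphi=0$ with probability $1/2$. Using $D_{\rm KL}\le\log(1+\chi^2)$ and averaging over $H$,
$$D_{\rm KL}(\mathbb Q_1\|\mathbb Q_0)\le\mathbb E\log\big(1+8(e^x-1-x)\big)\le C\,\mathbb Ex^2\le C\rho^4n^4/\Delta^2 .$$
Lemma 2 gives $n^*\ge c\sqrt\Delta/(\rho K_q^{1/4})$. This completes the proof of Theorem 1. □

## V. Proofs of Sufficient Conditions

The decoder first finds the neighborhoods of all nodes of degree $O(\sqrt k)$. From them it builds a graph with $O(k)$ edges that contains the true graph. It then tests each edge of that graph. We develop the edge test first.

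### A. Conditional Inference

Consider the setting of Theorem 3, and let $X$ be the $n\times p$ data matrix. Write $\theta(M)=y^\top Mz$. We may assume that this functional is nonzero on $\mathcal M$. Fix $M_*\in\mathcal M$ with $\theta(M_*)=1$, and define
$$Z\triangleq\tfrac12\operatorname{tr}(XM_*X^\top).$$
Let $R$ collect the statistics $\frac12\operatorname{tr}(XMX^\top)$ as $M$ runs through a basis of $\{M\in\mathcal M:\theta(M)=0\}$. For an edge of a graph, $Z$ can be taken to be that entry of $X^\top X$. Then $R$ holds the entries on the diagonal and the other edges.

Write $\theta=\theta(\Theta)$. The density of $X$ is $e^{-\theta Z}$ times a function of $(R,\Theta)$. Fix a positive definite reference matrix $\Theta_0\in\mathcal M$, with $\theta_0=\theta(\Theta_0)$. Let $\nu$ and $\mu$ be the conditional laws of $Z$ given $R$ under $\Theta_0$ and $\Theta$, respectively. Then $\nu$ is known, and
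$$\mu(dx)\ \propto\ e^{-(\theta-\theta_0)x}\,\nu(dx). \tag{4}$$
Conditioning has removed every nuisance parameter. The family (4) is informative only if $Z$ still fluctuates once $R$ is known, and the next lemma shows that it does.

**Lemma 3** (Anti-concentration). *Let $n\ge72\sqrt m\log(100m)$ and $\delta=c\big/\big(s_n\sqrt{(y^\top\Theta y)(z^\top\Theta z)}\big)$. For every measurable function $f$,*
$$\mathbb P_\Theta\big(|Z-f(R)|\le\delta\big)\le1/50 .$$

*Proof.* See Appendix A. □

*1) Proof of Theorem 3:* For $\vartheta\in\mathbb R$, let $\nu_\vartheta(dx)=e^{-(\vartheta-\theta_0)x}\nu(dx)$, which may have infinite mass. Define
$$\hat\theta=\inf\big\{\vartheta:\ \nu_\vartheta((Z,\infty))\le\nu_\vartheta((-\infty,Z))\big\}.$$
Let $f(R)=\sup\{x:\mu([x,\infty))\ge1/50\}$. If $\mu([Z+\delta,\infty))<1/50$, then $Z>f(R)-\delta$. Since $\mathbb P(Z>f(R))\le1/50$, Lemma 3 bounds the probability of this event by $2/50$. The same holds on the left. Hence, with probability at least $0.92$, both $[Z+\delta,\infty)$ and $(-\infty,Z-\delta]$ have $\mu$-mass at least $1/50$.

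By (4), $\nu_{\theta+\eta}$ is proportional to $e^{-\eta(x-Z)}\mu(dx)$. On the above event, if $\eta\delta>\log50$, this last measure has mass greater than $1$ to the left of $Z$ and at most $1$ to the right. If $\eta\delta<-\log50$, the reverse holds. Therefore $|\hat\theta-\theta|\le(\log50)/\delta$. □

*2) Testing an edge in $K$ models:* The conditional law also lets us pool models in which the edge is individually undetectable.

**Lemma 4** (Edge test). *Let $\Theta_1,\dots,\Theta_K\in\mathcal M_G$ for a known graph $G$ with $\dim\mathcal M_G\le m$. Let $\{u,v\}$ be an edge of $G$, where $v$ has degree less than $D$. Suppose that the partial correlation of $u$ and $v$ is either zero in all the models or at least $\rho$ in magnitude in all the models. The two cases can be distinguished with error probability at most $e^{-3L}$, provided that*
$$n\ge CL\left(\sqrt m\log(100m)+\frac1{\rho^2K^{1/2}}+\frac{\sqrt{D\log(100m)}}{\rho K^{1/4}}\right).$$

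*Proof.* Take $\Theta_0=I$, so that $\theta_0=0$. Split the samples of each model into at least $CL$ pairs of batches. The batch size $n_0$ is chosen so that Lemma 3 applies and $s_{n_0}\le\rho K^{1/4}$. For one batch, define
$$\phi=\int\operatorname{sign}(x'-Z)\,\nu(dx')\in[-1,1].$$
Let $w=d\nu/d\mu$, which is proportional to $e^{\theta x}$. Symmetrizing in $(x,x')$ gives
$$\mathbb E[\phi\mid R]=\frac{\operatorname{sign}\theta}2\iint|w(x')-w(x)|\,\mu(dx)\mu(dx').$$
This is exactly zero when $\theta=0$.

If $|x-x'|>\delta$, then $|w(x')-w(x)|\ge w(x')(1-e^{-|\theta|\delta})$. A draw $Z'$ from $\nu$ is a function of $R$ and independent randomness, so Lemma 3 gives $\mathbb P(|Z-Z'|>\delta)\ge49/50$. When the edge is present, it follows that
$$|\mathbb E\phi|\ge\tfrac14\big(1-e^{-|\theta|\delta}\big)\ge c\min\{1,\rho/s_{n_0}\}\ge cK^{-1/4}.$$

Multiply the two values of $\phi$ in each pair of batches. This gives at least $CKL$ independent variables in $[-1,1]$. Their means are all zero in the first case and all at least $c^2K^{-1/2}$ in the second. Compare their average with $c^2K^{-1/2}/2$ and apply Hoeffding's inequality. □

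### B. Recovering a Common Support

The next lemma handles the nodes of low degree. Its sample condition does not depend on the sparsity $d$, even though the designs may be nearly singular.

**Lemma 5** (Common support). *Let $J$ be a set of at most $p$ indices, and let $F\subseteq J$ satisfy $|F|\le d$. For $t\le K$ and $e\in\{1,2\}$, suppose that we observe*
$$y^{te}=\Phi^{te}\beta^t+\sigma_t\xi^{te}.$$
*Here the $\Phi^{te}$ are fixed matrices with columns indexed by $J$, $0\le\sigma_t\le1$, and the $\xi^{te}$ are independent standard Gaussian vectors. Assume the following.*

1) *For each $t$, there is $\Omega^t\succ0$ with diagonal entries at most $1$ such that $|\Phi^{te}x|^2\ge x^\top(\Omega^t)^{-1}x$ for both $e$ and all $x$ with at most $3d$ nonzero entries.*
2) *There is $S\subseteq J\setminus F$ with $|S|\le d$ such that each $\beta^t$ is supported on $S\cup F$, and $|\beta_i^t|\ge\gamma$ for all $i\in S$.*

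*If $K\min\{\gamma^2,\gamma^4\}\ge CL^3$, then a decoder that knows the designs and $(F,d,\gamma)$ outputs $S$ with probability at least $1-e^{-3L}$. Its output always has at most $d$ elements.*

*Proof.* See Appendix B. □

### C. Proof of Theorem 2

It suffices to treat $q=p$. For $q<p$, we apply the decoder for one model to each model separately, with error probability $\varepsilon/K$.

Let $G$ be the common graph, and let $d=\lceil2\sqrt k\rceil$. Call a node *light* if its degree is at most $d$, and *heavy* otherwise. There are at most $2k/d\le d/2$ heavy nodes. Whenever a step below cannot be carried out, the decoder returns an arbitrary graph.

**Step 1: Pilot models.** From each model take three batches of size $n_1=\lceil C(dL+L^3\rho^{-2}K^{-1/2})\rceil$. By the standard singular value bound for Gaussian matrices [20, Thm. 4.6.1] and a union bound over supports, each batch $X$ from model $t$ satisfies
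$$\tfrac12x^\top\Sigma_tx<|Xx|^2/n_1<2x^\top\Sigma_tx\quad\text{for all }x\ne0\text{ with at most }3d\text{ nonzero entries}, \tag{5}$$
except with probability $e^{-3L}$.

Choose positive definite matrices $\tilde\Theta_1,\dots,\tilde\Theta_K$, supported on one graph $\tilde G$ with at most $k$ edges, such that the first batches satisfy (5) with $\tilde\Sigma_t=\tilde\Theta_t^{-1}$ in place of $\Sigma_t$. When (5) holds, such a tuple exists with rational entries, and we take the first one in a fixed enumeration. For the sparse vectors in (5), we then have
$$\tfrac14x^\top\Sigma_tx\le x^\top\tilde\Sigma_tx\le4x^\top\Sigma_tx. \tag{6}$$

Let $F$ be the set of nodes whose degree in $\tilde G$ exceeds $d$, so $|F|\le d$. We now omit the index $t$. For $i\notin F$, the vector $x=\tilde\Theta e_i$ has at most $d+1$ nonzero entries, and $x_i=x^\top\tilde\Sigma x=\tilde\Theta_{ii}$. Cauchy–Schwarz gives $x_i^2\le\Theta_{ii}\,x^\top\Sigma x$. By (6),
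$$\tilde\Theta_{ii}\le4\Theta_{ii}\qquad\text{for all }i\notin F. \tag{7}$$

**Step 2: Screening.** Fix a node $j$. Using the first batch of each model, let $\hat\sigma^2$ be twice the minimum of $|Xx|^2/n_1$ over vectors with $x_j=1$ and at most $d+1$ nonzero entries. If $j$ is light, the minimum of $x^\top\Sigma x$ over these vectors is $1/\Theta_{jj}$. Hence $1\le\hat\sigma^2\Theta_{jj}\le4$.

For each of the other two batches, define a response and a design by
$$y=X_{\cdot j}/\hat\sigma,\qquad\Phi_{\cdot i}=\sqrt{8\tilde\Theta_{ii}/n_1}\;X_{\cdot i}\quad(i\ne j).$$
Condition on the first batches and on the designs. For light $j$, this is the model of Lemma 5, with $J=V\setminus\{j\}$, with $F\setminus\{j\}$ in place of $F$, and with
$$\sigma^2=\frac1{\hat\sigma^2\Theta_{jj}}\le1,\qquad\beta_i=-\frac{\Theta_{ij}}{\hat\sigma\,\Theta_{jj}}\sqrt{\frac{n_1}{8\tilde\Theta_{ii}}}.$$

To verify assumption 1, rescale $\tilde\Theta$ to have unit diagonal, and let $\Omega$ be the Schur complement obtained by eliminating $j$. Its diagonal entries are at most $1$. The required inequality follows from (6) and from (5), which is used here only for the columns other than $j$. By (7), assumption 2 holds with $\gamma^2=n_1\rho^2/128$, where $S$ is the set of neighbors of $j$ outside $F$. The choice of $n_1$ gives $K\min\{\gamma^2,\gamma^4\}\ge CL^3$.

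Run the decoder of Lemma 5 at every node $j$, and let $U_j$ be the union of its output and $F\setminus\{j\}$. Then $|U_j|\le2d$ for every $j$. Outside the failure events, $U_j$ contains all the neighbors of $j$ whenever $j$ is light.

**Step 3: Neighborhoods of light nodes.** For each $j$ and each $i\in U_j$, apply Lemma 4 to the pair $\{i,j\}$, using fresh samples. We apply it to the marginal models on $U_j\cup\{j\}$ with the complete graph, so $m\le Ck$ and $D\le C\sqrt k$.

If $j$ is light, the marginal precision matrices have the same row $j$ as the original ones, and their diagonal entries are no larger. The hypothesis of Lemma 4 therefore holds, and the accepted nodes are exactly the neighbors of $j$.

Let $G'$ join each node $j$ to the nodes accepted for it. Then $G'$ contains every edge of $G$ that has a light endpoint. Its false edges come only from the lists of heavy nodes. Hence $G'$ has at most $k+(2k/d)(2d)=5k$ edges, and by Lemma 1 its degrees are at most $C\Delta$.

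**Step 4: Edges between heavy nodes.** A heavy node has at least $d/2$ light neighbors, so its degree in $G'$ is at least $d/2$. At most $20k/d\le10\sqrt k$ nodes have this property. Add all pairs of such nodes to $G'$, and call the result $G''$. Then $G''\supseteq G$ has at most $55k$ edges and degrees at most $C\Delta$.

The isolated nodes of $G''$ are independent of all the other variables, and we discard them. Apply Lemma 4 with fresh samples to every edge of $G''$, where now $m\le165k$ and $D\le C\Delta$. Output the accepted edges.

The total error probability is at most $(3K+p+2p^2)e^{-3L}\le\varepsilon$. Since $\log(100m)\le CL$, the four steps use at most $CL^3N(K)$ samples per model. □

## VI. Conclusions

We have characterized the sample complexity of the edge-bounded Gaussian class for every number of models and every similarity level. It is set by cliques, by isolated weak edges, and by edges between hubs, and a common graph reduces these three costs at different rates. The bounds differ by a factor $L^3$, so they do not resolve logarithmic or constant-factor gains from similarity. The decoder uses exhaustive search and exact conditional distributions, and we make no claim of computational efficiency.

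## Appendix A
## Proof of Lemma 3

Replace $X$ by $X\Theta^{1/2}$, each $M\in\mathcal M$ by $\Theta^{-1/2}M\Theta^{-1/2}$, and $y,z$ by $\Theta^{1/2}y,\Theta^{1/2}z$. This leaves $Z$, $R$, $m$, and $D$ unchanged. We may therefore assume that $\Theta=I$.

We construct a small vector field on the sample space that changes $Z$ and preserves $R$. The field appears only in the analysis, so it may depend on the unknown $\Theta$.

### A. A Balancing Weight

For $P\succ0$, equip $\mathcal M$ with the inner product $\operatorname{tr}(MPM')$. Let $M_1,\dots,M_m$ be an orthonormal basis, and let $\Lambda=\sum_bM_b^2$. The matrix $\Lambda$ does not depend on the choice of basis, and $\operatorname{tr}(P\Lambda)=m$.

**Lemma 6.** *For every $\tau\ge3\sqrt m$, there is $0\prec P\preceq I$ such that*
$$\Lambda\preceq\tau P^{-1}\qquad\text{and}\qquad z^\top P^{-1}z\le2|z|^2(1+D/\tau).$$

*Proof.* Let $\mathsf G(P)$ be the Gram matrix, in the above inner product, of a fixed Frobenius-orthonormal basis of $\mathcal M$. We maximize
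$$\tau\log\det P-\log\det\mathsf G(P)\qquad\text{over }0\prec P\preceq I .$$

To see that a maximizer exists, let $\lambda_1\le\dots\le\lambda_p\le1$ be the eigenvalues of $P$. On the space of all symmetric matrices, the form $\operatorname{tr}(MPM)$ has eigenvalues $(\lambda_i+\lambda_j)/2\ge\lambda_j/2$, for $i\le j$. By interlacing, $\det\mathsf G(P)$ is at least the product of the $m$ smallest terms of the list in which $\lambda_j/2$ appears $j$ times. These terms have $j\le j_0\triangleq\lceil\sqrt{2m}\rceil$. Hence $\det\mathsf G(P)\ge2^{-m}(\det P)^{j_0}$. Since $j_0<\tau$, the objective tends to $-\infty$ as $\det P\to0$, and the maximum is attained.

The gradient of the objective is $E=\tau P^{-1}-\Lambda$. At a maximizer, the feasible directions $-xx^\top$ give $E\succeq0$, which is the first claim. The feasible direction $I-P$ gives $\operatorname{tr}(E(I-P))\le0$, and therefore $E(I-P)=0$.

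Let $\Pi$ be the orthogonal projection onto the range of $I-P$. Then $\Lambda\Pi=\tau P^{-1}\Pi$. This matrix is symmetric, so $\Lambda$ commutes with $\Pi$. Consequently,
$$P^{-1}\preceq I+\Lambda/\tau,\qquad\operatorname{rank}\Pi=\operatorname{tr}(P\Lambda\Pi)/\tau\le m/\tau\le\tau/9. \tag{8}$$

The quantity $z^\top\Lambda z=\sum_b|M_bz|^2$ is the sum of the squared Hilbert–Schmidt norms of two linear maps on $\mathcal M$.

- The map $M\mapsto\Pi Mz$ has rank at most $\tau/9$. Its squared operator norm is at most $z^\top P^{-1}z$, because $|Mz|\le\|MP^{1/2}\|_F\,|P^{-1/2}z|$.
- The map $M\mapsto(I-\Pi)Mz$ has rank at most $D$. Its squared operator norm is at most $|z|^2$, because $I-\Pi\preceq P$.

With (8), this gives $z^\top P^{-1}z\le|z|^2+\frac19z^\top P^{-1}z+D|z|^2/\tau$. The second claim follows. □

### B. A Random Gram Matrix

Apply Lemma 6 with $\tau=n/(24\log(100m))$, so that $3\sqrt m\le\tau\le n$. Let $A_b=M_bP^{1/2}$, and write $A(\alpha)=\sum_b\alpha_bA_b$ for $\alpha\in\mathbb R^m$. The matrices $A_b$ are Frobenius-orthonormal, and
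$$\textstyle\sum_bA_b^\top A_b\preceq\tau I. \tag{9}$$
Define the $m\times m$ matrix $\Gamma$ and the $p\times p$ matrix $\Psi$ by
$$\Gamma_{bb'}=\langle XA_b,XA_{b'}\rangle,\qquad\Psi=\textstyle\sum_bA_b^\top X^\top XA_b .$$
Each is a sum of $n$ independent positive semidefinite terms, one for each row of $X$. Denote the terms for a row $x^\top$ by $\Gamma_x$ and $\Psi_x$. These have the same nonzero eigenvalues, and $\mathbb E\Gamma_x=I$. By (9),
$$\mathbb E|\Gamma_x\alpha|^2=\sum_b\mathbb E\big(x^\top A_bA(\alpha)^\top x\big)^2\le\sum_b\Big(\alpha_b^2+2\|A_bA(\alpha)^\top\|_F^2\Big)\le3\tau|\alpha|^2 .$$
Thus $\mathbb E\Gamma_x^2\preceq3\tau I$, and $\log\mathbb Ee^{-s\Gamma_x}\preceq(-s+3\tau s^2/2)I$ for $s>0$.

For independent symmetric matrices $Y_i$, the matrix Laplace bound [21, Thm. 3.6] states that $\mathbb P(\lambda_{\max}(\sum Y_i)\ge r)\le e^{-sr}\operatorname{tr}\exp(\sum\log\mathbb Ee^{sY_i})$. Applying it to the terms $-\Gamma_x$ with $s=1/(6\tau)$ gives
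$$\mathbb P\big(\lambda_{\min}(\Gamma)\le n/2\big)\le me^{-n/(24\tau)}=1/100. \tag{10}$$
Furthermore,
$$\mathbb E\|\Psi\|\le\|\mathbb E\Psi\|+\mathbb E\|\Psi-\mathbb E\Psi\|_F\le n\tau+\sqrt{3n\tau m}\le2n\tau. \tag{11}$$

### C. The Vector Field

Let $a\in\mathbb R^m$ have entries $a_b=y^\top M_bz$. Its length is the norm of the functional $\theta(\cdot)$ on $\mathcal M$, so Lemma 6 gives
$$|a|^2\le|y|^2\,z^\top P^{-1}z\le2|y|^2|z|^2(1+D/\tau)\le Cn\,s_n^2|y|^2|z|^2. \tag{12}$$
Wherever $\Gamma$ is invertible, define
$$\alpha=\Gamma^{-1}a,\qquad A=A(\alpha),\qquad W=XAP^{1/2}.$$
The derivative of $\frac12\operatorname{tr}(XM_bX^\top)$ along $W$ is $\langle XM_b,W\rangle=(\Gamma\alpha)_b=\theta(M_b)$. By linearity,
$$\partial_WZ=1,\qquad\partial_WR=0. \tag{13}$$

The function $\lambda_{\min}(\Gamma)^{1/2}=\min_{|\alpha'|=1}\|XA(\alpha')\|_F$ is $1$-Lipschitz in $X$. Hence, there is a $(5/\sqrt n)$-Lipschitz function $\chi(X)\in[0,1]$ that equals $1$ when $\lambda_{\min}(\Gamma)\ge n/2$ and $0$ when $\lambda_{\min}(\Gamma)\le n/4$. On its support,
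$$|\alpha|^2\le16|a|^2/n^2,\qquad\|W\|_F^2\le\|XA\|_F^2=\alpha^\top\Gamma\alpha\le4|a|^2/n. \tag{14}$$

We next bound the derivative of $W$ on this support. In a direction $Y\in\mathbb R^{n\times p}$,
$$\partial_YW=YAP^{1/2}+XA(\partial_Y\alpha)P^{1/2},\qquad\partial_Y\alpha=-\Gamma^{-1}(\partial_Y\Gamma)\alpha,$$
$$\big((\partial_Y\Gamma)\alpha\big)_b=\big\langle Y,\ XAA_b^\top+XA_bA^\top\big\rangle .$$
The second term of $\partial_YW$ has squared norm at most $(\partial_Y\alpha)^\top\Gamma(\partial_Y\alpha)\le(4/n)|(\partial_Y\Gamma)\alpha|^2$. Summing over an orthonormal basis of directions $Y$ and using (9),
$$\begin{aligned}\|\nabla W\|_F^2&\le2n|\alpha|^2+\frac{16}n\sum_b\Big(\|XAA_b^\top\|_F^2+\|XA_bA^\top\|_F^2\Big)\\&\le2n|\alpha|^2+\frac{16}n\Big(\tau\|XA\|_F^2+\|\Psi\|\,|\alpha|^2\Big).\end{aligned}$$
By (11), (14), and $\tau\le n$, the locally Lipschitz field $\tilde W=\chi W$ satisfies
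$$\mathbb E\|\tilde W\|_F^2+\mathbb E\|\nabla\tilde W\|_F^2\le C|a|^2/n. \tag{15}$$

### D. Integration by Parts

Let $\mathcal D=\langle X,\tilde W\rangle-\operatorname{div}\tilde W$ be the Gaussian divergence of $\tilde W$. We use two standard facts [15, Sec. 1.3]. First, $\mathbb E\mathcal D^2$ is at most the left side of (15). Second, $\mathbb E\langle\nabla g,\tilde W\rangle=\mathbb E[g\mathcal D]$ for every bounded smooth $g$ with square-integrable gradient.

Choose a smooth nondecreasing function $\psi$ with $|\psi|\le2\delta$ and $\psi'\le1$, such that $\psi'=1$ on $[-\delta,\delta]$. For smooth compactly supported $f$, take $g=\psi(Z-f(R))$. By (13), (15), and (12),
$$\mathbb E\big[\chi\,\psi'(Z-f(R))\big]=\mathbb E[g\mathcal D]\le C\delta s_n|y||z| .$$
Every measurable $f$ is a limit in probability, under the law of $R$, of smooth compactly supported functions. The bound on the left side therefore holds for all measurable $f$. With (10),
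$$\mathbb P(|Z-f(R)|\le\delta)\le1/100+C\delta s_n|y||z| .$$
This is at most $1/50$ when the constant in $\delta$ is small enough. □

## Appendix B
## Proof of Lemma 5

For $U\subseteq J$ with $|U|\le3d$, let $z_i^{te,U}$, $i\in U$, be the columns of $\Phi_U(\Phi_U^\top\Phi_U)^{-1}$, where $\Phi=\Phi^{te}$. For $x$ supported on $U$, we have $\langle z_i^{te,U},\Phi x\rangle=x_i$. Assumption 1 gives $x_i^2\le\Omega_{ii}^t\,x^\top(\Omega^t)^{-1}x\le|\Phi x|^2$, and hence $|z_i^{te,U}|\le1$. For $B\subseteq U$, define
$$\kappa(U,B)\triangleq\max_{t,e}\Big\|\sum_{i\in B}z_i^{te,U}(z_i^{te,U})^\top\Big\| .$$
Call $B$ *spread* in $U$ if $\kappa(U,B)\le2L$. Every singleton is spread.

Large spread sets give very reliable tests. We show that few candidate supports lack them. Throughout, we use $\sum_{r\le p}1/r\le1+\log p\le L$.

### A. Sets without Large Spread Subsets

Suppose that $A\subseteq U$ has $|A|>\ell\ge1$ and has no spread subset of size greater than $\ell$. We claim that
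$$\kappa(U,A)\ge L|A|/(32\ell). \tag{16}$$

Since $A$ is not spread, $\pi\triangleq L/(4\kappa(U,A))<1$. Keep each element of $A$ independently with probability $\pi$. We use the matrix Chernoff bound [21, Thm. 1.1] in the following form. If independent positive semidefinite matrices of order $r$ have norms at most $1$, and the mean of their sum has norm at most $x/8$, then their sum has norm at least $x$ with probability at most $re^{-x}$.

Our matrices act on spaces of dimension at most $p$. Thus, the kept set fails to be spread with probability at most $2Kp\,e^{-2L}<1/4$. If $\pi|A|\ge8\ell$, Chebyshev's inequality shows that its size is at most $\ell$ with probability less than $1/4$. There would then be a spread subset of size greater than $\ell$. Hence $\pi|A|<8\ell$, which proves (16).

### B. Counting

Let $\mathcal A_\ell$ be the family of sets $A\subseteq J\setminus(S\cup F)$ with $|A|\le d$ such that no subset of $A$ of size greater than $\ell$ is spread in $S\cup F\cup A$. We claim that
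$$|\mathcal A_\ell|\le\exp(C\ell L^2). \tag{17}$$

Write $\Omega^t$ as the Gram matrix of vectors $\omega_i^t$ of length at most $1$. A *word* consists of an index $t$ and a nonempty sequence of signed indices $(\epsilon_1,i_1),\dots,(\epsilon_h,i_h)$. It *names* the set
$$\Big\{i\in J\setminus(S\cup F):\ \Big|\Big\langle\omega_i^t,\sum_{l\le h}\epsilon_l\,\omega_{i_l}^t\Big\rangle\Big|>1\Big\}.$$

Fix $A\in\mathcal A_\ell$ and $U=S\cup F\cup A$. We cover $A$ by named subsets of $A$. Let $A'$ be the part not yet covered, and suppose $|A'|>\ell$. By (16), there are a design $\Phi^{te}$ and a vector $x$ supported on $U$ such that
$$|\Phi^{te}x|=1,\qquad\sum_{i\in A'}x_i^2\ge L|A'|/(32\ell).$$
By the bound on the harmonic sum, there is an $r$ such that the $r$-th largest value $b$ of $|x_i|$ on $A'$ satisfies $rb^2\ge|A'|/(32\ell)$. There is also a vector $\zeta$ with $\langle\omega_i^t,\zeta\rangle=x_i$ for all $i\in J$ and $|\zeta|^2=x^\top(\Omega^t)^{-1}x$. By assumption 1, $|\zeta|\le1$.

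Start from $\zeta'=0$. While some $i$ has $|\langle\omega_i^t,\zeta-\zeta'\rangle|\ge b/2$, add $\pm(b/2)\omega_i^t$ to $\zeta'$, using the sign of that inner product. Each step decreases $|\zeta-\zeta'|^2$ by at least $b^2/4$. The process therefore stops after at most $4/b^2\le128\ell r/|A'|$ steps.

At the end, $|\langle\omega_i^t,\zeta'\rangle-x_i|<b/2$ for all $i$. The word formed by these steps names every $i\in A$ with $|x_i|\ge b$, and no $i$ with $x_i=0$. It thus names a subset of $A$ that contains at least $r$ elements of $A'$.

Repeat until $|A'|\le\ell$. The ratios $r/|A'|$ add up to at most the harmonic sum, so the words have total length at most $128\ell L$. These words and at most $\ell$ further indices determine $A$. Each letter can be recorded by its model, sign, and index, together with a flag for the start of a word. This leaves at most $4pK$ choices per letter and proves (17).

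### C. Pairwise Tests

For a spread set $B\subseteq U$, define
$$T(U,B)\triangleq\sum_{t\le K}\sum_{i\in B}\langle z_i^{t1,U},y^{t1}\rangle\,\langle z_i^{t2,U},y^{t2}\rangle .$$
Suppose $U\supseteq S\cup F$. Then $\langle z_i^{te,U},y^{te}\rangle=\beta_i^t+\sigma_t\langle z_i^{te,U},\xi^{te}\rangle$. Hence $T(U,B)$ is the sum of three terms:

- the signal $T_0=\sum_t\sum_{i\in B}(\beta_i^t)^2$;
- a centered Gaussian variable with variance at most $4LT_0$;
- a form $\xi^\top H\xi'$ in independent standard Gaussian vectors, with $\|H\|\le2L$ and $\|H\|_F^2\le2LK|B|$.

The Hanson–Wright inequality [20, Thm. 6.2.1] gives
$$\mathbb P(|\xi^\top H\xi'|\ge x)\le2\exp\big(-c\min\{x^2/\|H\|_F^2,\ x/\|H\|\}\big).$$
If $B$ is disjoint from $S\cup F$, then $T_0=0$. If $B\subseteq S$, then $T_0\ge K|B|\gamma^2$. In either case, $T(U,B)$ falls on the wrong side of $K|B|\gamma^2/2$ with probability at most
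$$4\exp\big(-c|B|K\min\{\gamma^2,\gamma^4\}/L\big). \tag{18}$$

The candidates are the subsets of $J\setminus F$ of size at most $d$. For two distinct candidates $S'$ and $S''$, put $U=F\cup S'\cup S''$. Let $B$ be a largest spread set contained in either $S'\setminus S''$ or $S''\setminus S'$, with ties broken by a fixed rule. The candidate containing $B$ wins if $T(U,B)\ge K|B|\gamma^2/2$, and the other candidate wins otherwise. The decoder outputs the candidate that wins all its comparisons, or the empty set if there is none.

Consider a comparison between $S$ and $S'$, and let $\ell=|B|\ge1$. By the maximality of $B$, we have $S'\setminus S\in\mathcal A_\ell$. By (17), at most $p^\ell\exp(C\ell L^2)$ distinct pairs $(U,B)$ arise with this value of $\ell$. Sum (18) over these pairs and over $\ell\ge1$. When $K\min\{\gamma^2,\gamma^4\}\ge CL^3$ with a large enough constant, the total is at most $e^{-3L}$. Outside this event, $S$ wins all its comparisons. □
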